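\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Spectral Learning\\ for Input-Output Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedghi and Anandkumar (2016) stated that an input-output recurrent neural network with polynomial activations can be learned from one Markovian input sequence with polynomial sample and computational complexity. We give a short, self-contained proof. Two finite differences of the output are constant, whatever the hidden state. A change of variables turns them into cross-moments whose sampling errors are martingale differences, and a single tensor decomposition then yields all the weights. The argument needs neither mixing of the input nor contraction of the network, and it covers noisy labels and bidirectional networks. Our estimator differs from the original one, whose two tensors do not determine the recurrent matrix.
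\end{abstract}

\section{Introduction}

An input-output recurrent neural network (IO-RNN) reads a sequence and emits a label at every step. Its hidden state is a non-linear function of all earlier inputs, and in a bidirectional network (BRNN) of all later inputs too. A learning guarantee must therefore separate weights that have passed through many non-linearities, using samples that are dependent.

Sedghi and Anandkumar~\cite{SA} proposed a spectral method for this problem, called GLOREE. Their main result is that non-degenerate weights can be recovered from cross-moments (their Theorems 4, 5 and 8), and that polynomially many samples suffice (their Theorem 6). For activations of degree $l$, their argument uses score functions of order $l^2$ and two tensor decompositions. The sampling error is handled by a Lipschitz bound for the unrolled network, concentration for ergodic Markov chains and a matrix Azuma inequality. The analysis of whitening and of the tensor power method is imported from~\cite{JSA15}.

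We show that most of this can be dropped. The quantities we estimate take the same value after every history, so there is no need to show that the history is forgotten.

\subsection{Summary of Results}

For every fixed degree $l\ge2$, we prove exact recovery from cross-moments (Theorems~\ref{thm:exact} and~\ref{thm:brnn}) and polynomial sample complexity (Theorem~\ref{thm:main}). The proof has three steps.

\textbf{Score function transformations: }We use finite differences in place of derivatives. Stein's identity becomes a change of variables, and the scores are bounded for every input density.

\textbf{Tensor decomposition: }A difference of order $l$ in the current input is a low-rank tensor that contains the input and output weights. A mixed difference of order $2l-1$, in the current and previous inputs, is \emph{linear} in the recurrent matrix $U$. So $U$ is read off without a second decomposition.

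\textbf{Recovery guarantees: }The estimation errors at every third time step form a martingale difference sequence, and the scalar Azuma--Hoeffding inequality applies. For IO-RNNs we do not need four hypotheses of~\cite{SA}: geometric ergodicity, $\|U\|\le 1/l$, full rank of $U$, and a bound on the gradient of the score. Appendix~\ref{app:assumptions} derives our hypotheses from the remaining ones.

The statement in~\cite{SA} needs three repairs, which Appendix~\ref{app:discussion} justifies by examples. Full rank must mean full row rank, as it does in the proofs there. Recovery is possible only up to the symmetries of the model. Finally, the two tensors that GLOREE decomposes do not determine $U$. We therefore prove the guarantee for Algorithm~\ref{algo}, and make no claim for GLOREE as printed.

\textbf{Related work: }We know of no later proof of the guarantees in~\cite{SA}.
\textbf{(a) Spectral methods for neural networks: }Cross-moments with score functions come from Janzamin, Sedghi and Anandkumar~\cite{JSA14,JSA15}, and have an ancestor in the measurement of Wiener kernels by cross-correlation~\cite{LS}. From~\cite{SA} we take the tensor $T$ below for $l=2$, the locality of Markov scores, and the idea of differentiating in a neighboring input until only leading terms survive. Derivative tensors are also used to decouple polynomial maps~\cite{DIS}. Tang et al.~\cite{TCDF} recover feedforward polynomial networks, but from actively chosen queries. Our decomposition step is the standard simultaneous diagonalization method~\cite{Har,LRA}, whose robustness is known~\cite{BCMV,GVX,Vij}. We include a proof for completeness.
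\textbf{(b) Differences and martingales: }Replacing a score by a difference quotient of the density goes back to Hammersley~\cite{Ham} and Chapman and Robbins~\cite{CR}. Related devices appear in discrete Stein methods~\cite{YLRN} and in score matching~\cite{Pang}. Taking a minimum of densities to keep ratios bounded is familiar from the Metropolis rule. Simchowitz et al.~\cite{SMTJR} used martingales in place of mixing for linear systems with an observed state.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm for vectors and tensors, and the spectral norm for matrices. We write $T(I,v_1,\dots,v_l)$ for the contraction of all modes of $T$ but the first with $v_1,\dots,v_l$. If the rows $a_i$ of $A$ are independent, their \emph{duals} $a_i^*$ are the columns of $A^\dagger$, so that $\inner{a_i,a_j^*}=\delta_{ij}$.

\textbf{Polynomial bounds: }A single number $\kappa\ge3$ will bound all the parameters of the problem. The letter $C$ denotes constants that depend only on $l$. We write $a\lesssim b$ for $a\le\kappa^Cb$, and call $\zeta$ \emph{small} if $\zeta\le\kappa^{-C}$ for a large enough $C$.

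\textbf{Conditioning: }A family $(r_i)$ is \emph{well conditioned} if $\|c\|\lesssim\|\sum_ic_ir_i\|\lesssim\|c\|$ for all $c$. In that case so is $(a_i\otimes r_i)$ for any unit vectors $a_i$, because $\|\sum_ic_ia_i\otimes r_i\|^2=\sum_\alpha\|\sum_ic_ia_{i\alpha}r_i\|^2$. Every independent family is well conditioned for some $\kappa$.

\textbf{Standard facts: }We use the following; see~\cite{Wai} for the first and~\cite{SS} for the others.
\begin{itemize}
\item (Azuma--Hoeffding) If $D_1,\dots,D_n$ are adapted and $\E[\exp(sD_j)\mid\mathcal F_{j-1}]\le\exp(s^2K^2/2)$ for all $s$, then $|\sum_jD_j|\le K\sqrt{2n\log(2/\delta)}$ with probability at least $1-\delta$. Martingale differences bounded by $K$ qualify.
\item (Weyl, Wedin) Corresponding singular values of $X$ and $Y$ differ by at most $\|X-Y\|$. If the ranks are equal, then $\|X^\dagger-Y^\dagger\|\le3\|X^\dagger\|\|Y^\dagger\|\|X-Y\|$.
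\item (Gershgorin) The eigenvalues of $M$ lie in the discs with centers $M_{ii}$ and radii $\sum_{j\ne i}|M_{ij}|$. A disc disjoint from the others contains exactly one eigenvalue.
\end{itemize}

\subsection{Problem Formulation}

The input $x=(x_1,\dots,x_n)$, with $x_t\in\R^{d_x}$, has density $p$. The labels $y_t\in\R^{d_y}$ are integrable and satisfy
\begin{equation}\label{eq:model}
\E[y_t\mid x]=f_t(x):=A_2^\top h_t,\qquad h_t=\phi(A_1x_t+Uh_{t-1})\in\R^{d_h}.
\end{equation}
Here $h_0$ is fixed, and $\phi(s)=\sum_{j\le l}c_js^j$ has degree $l\ge2$ and acts entrywise. The rows of $A_1$ and $A_2$ are $a_i$ and $b_i$. As in~\cite{SA}, the learner knows $d_h$, $\phi$ and the input law. Only ratios of values of $p$ will be used. Time indices in estimates range over $1<t<n$.

\textbf{Normal form: }Choose $\lambda_i=\pm\|a_i\|$ and divide the state of neuron $i$ by $c_l\lambda_i^l$. The functions $f_t$ stay the same if we substitute
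\begin{equation}\label{eq:normal}
a_i\to a_i/\lambda_i,\qquad b_i\to c_l\lambda_i^lb_i,\qquad U_{ij}\to c_l\lambda_j^lU_{ij}/\lambda_i,\qquad \phi\to\phi_i(s):=\frac{\phi(\lambda_is)}{c_l\lambda_i^l}.
\end{equation}
Now each $a_i$ is a unit vector and each $\phi_i$ is monic. We call this a \emph{normal form}, for any choice of signs and any ordering of the neurons. For $\phi(s)=s^l$, the activation with which~\cite{SA} computes, \eqref{eq:normal} is a symmetry of the model, so a normal form is all that can be learned. When $\phi$ is not a monomial, Appendix~\ref{app:scales} recovers the scales $\lambda_i$ as well.

\subsection{Review of Score Functions}

The score of order $m$ in~\cite{JSA14,SA} is $\mathcal S_m=(-1)^m\nabla_{x_t}^mp/p$. Under boundary conditions, integration by parts gives $\E[f\,\mathcal S_m]=\E[\nabla^m_{x_t}f]$. We will use only the following discrete analogue.

\section{Extension of Score Functions to Finite Differences}

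\subsection{Score function form for a general density}

Fix a step $\eta>0$ and coordinate vectors $e_1,\dots,e_m$ of $\R^{nd_x}$, with repetitions allowed. For $J\subseteq\{1,\dots,m\}$ let $v_J=\eta\sum_{j\in J}e_j$. The iterated difference quotient along these vectors is
\[
\Delta f(x)=\eta^{-m}\sum_J(-1)^{m-|J|}f(x+v_J).
\]
Put $w(x)=\min_Jp(x+v_J)$, and define the \emph{overlap} $\omega$ and the \emph{score} $S$ by
\begin{equation}\label{eq:score}
\omega(x)=\frac{w(x)}{p(x)},\qquad S(x)=\eta^{-m}\sum_J(-1)^{m-|J|}\frac{w(x-v_J)}{p(x)}.
\end{equation}

\begin{lemma}[Yielding difference operators]\label{lem:score}
We have $0\le\omega\le1$ and $|S|\le(2/\eta)^m$. If $\E|f|<\infty$, then $fS-\omega\,\Delta f$ has mean zero given the coordinates of $x$ that are not shifted. Also $\E\omega\to1$ as $\eta\to0$.
\end{lemma}
\begin{proof}
By definition $w(x-v_J)\le p(x)$ for every $J$, which gives the bounds and integrability. Integrating over the shifted coordinates, $\int f(x)w(x-v_J)=\int f(x+v_J)w(x)$. The signed sum over $J$ gives the second claim. Finally, $1-\E\omega\le\sum_J\|p(\cdot+v_J)-p\|_{L^1}\to0$.
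\end{proof}

\subsection{Score function form for Markov chains}\label{sec:local}

Let $p(x)=p_1(x_1)\prod_{t>1}p_t(x_t\mid x_{t-1})$, and suppose that only coordinates of $x_{t-1}$ and $x_t$ are shifted. All factors other than $p_{t-1},p_t,p_{t+1}$ cancel in~\eqref{eq:score}. Hence $\omega$ and $S$ depend only on $x_{t-2},\dots,x_{t+1}$, and take $O(4^m)$ evaluations of the kernel to compute.

\section{Algorithm and Guarantees}

\subsection{Preliminary insights}

Let $\Delta_t^m$ denote the tensor of all difference quotients of order $m$ in the coordinates of $x_t$.

\begin{lemma}[Two constant differences]\label{lem:const}
For every normal form and every $x$,
\begin{align}
T:=\frac{\Delta_t^lf_t}{l!}&=\sum_ib_i\otimes a_i^{\otimes l},\label{eq:T}\\
W:=\frac{\Delta_t^{l-1}\Delta_{t-1}^lf_t}{(l!)^2}&=\sum_{i,j}U_{ij}\,b_i\otimes a_i^{\otimes(l-1)}\otimes a_j^{\otimes l}.\label{eq:W}
\end{align}
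\end{lemma}
\begin{proof}
We have $h_{t,i}=\phi_i(s)$ with $s=\inner{a_i,x_t}+\sum_jU_{ij}h_{t-1,j}$. A difference quotient in coordinate $\alpha$ of $x_t$ turns a polynomial $s^r+\cdots$ into $a_{i\alpha}(rs^{r-1}+\cdots)$. Therefore
\[
\Delta_t^lh_{t,i}=l!\,a_i^{\otimes l},\qquad \Delta_t^{l-1}h_{t,i}=l!\,s\,a_i^{\otimes(l-1)}+\text{constant}.
\]
The first identity gives~\eqref{eq:T}. At time $t-1$ it also gives $\Delta_{t-1}^ls=l!\sum_jU_{ij}a_j^{\otimes l}$. Applying $\Delta^l_{t-1}$ to the second identity now gives~\eqref{eq:W}.
\end{proof}

Each entry $\tau$ of $l!\,T$ or $(l!)^2W$ thus equals $\Delta f_{t,k}$, for an output coordinate $k$ and a difference $\Delta$ of order $m<2l$ in $(x_{t-1},x_t)$. Let $\omega_t$ and $S_t$ be the overlap and score of this difference. Lemma~\ref{lem:score} gives the identity below, and we use its empirical version as our estimate:
\begin{equation}\label{eq:est}
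\E[y_{t,k}S_t]=\tau\,\E\omega_t,\qquad\qquad \hat\tau:=\frac{\sum_ty_{t,k}S_t}{\sum_t\omega_t}.
\end{equation}

\subsection{Training IO-RNNs}

The vectors $a_i$ are the eigenvectors of a quotient of two random slices of $T$. Appendix~\ref{app:decomp} proves this in the following form.

\begin{lemma}[Simultaneous diagonalization]\label{lem:decomp}
Let $X=\sum_{i\le d_h}a_i\otimes r_i\otimes q_i$, where the $a_i$ are unit vectors, the three families are well conditioned, and all dimensions are $\lesssim1$. Given $\hat X$ with $\|\hat X-X\|\le\zeta$ and $\zeta$ small, a randomized polynomial-time procedure finds the $a_i$, up to order and signs, with error $\lesssim\zeta$ and probability at least $1-\delta$. If $\zeta=0$, it is exact almost surely.
\end{lemma}

\begin{algorithm}[ht]
\caption{Learning an IO-RNN from finite differences}\label{algo}
\begin{algorithmic}[1]
\STATE Estimate $T$ and $W$ entrywise by~\eqref{eq:est}, and use the estimates in the steps below.
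\STATE Find the $a_i$ by applying Lemma~\ref{lem:decomp} to $T$, regrouped as $\sum_ia_i\otimes a_i\otimes(a_i^{\otimes(l-2)}\otimes b_i)$.
\STATE Set $b_i=T(I,a_i^*,\dots,a_i^*)$.
\STATE Set $R_{ij}=W(I,a_i^*,\dots,a_i^*,a_j^*,\dots,a_j^*)$, with $l-1$ copies of $a_i^*$ and $l$ copies of $a_j^*$.
\STATE Set $U_{ij}=\inner{R_{ij},b_i}/\|b_i\|^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery of an IO-RNN]\label{thm:exact}
Let $A_1$ and $A_2$ have full row rank, and let $U$ and $p$ be arbitrary. For all sufficiently small $\eta$, the expectations in~\eqref{eq:est} determine $T$ and $W$. From these, steps 2--5 of Algorithm~\ref{algo} return the weights of a normal form almost surely.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:score}, $\E\omega_t>0$ when $\eta$ is close to zero. The families in step 2 are well conditioned by Section~\ref{sec:prelim}, so that step returns the $a_i$ of some normal form. By~\eqref{eq:T}, step 3 returns its $b_i$. By~\eqref{eq:W}, $R_{ij}=U_{ij}b_i$.
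\end{proof}

\subsection{Training Bidirectional RNNs}

A BRNN has in addition a backward state $z_t=\psi(B_1x_t+Vz_{t+1})$, with $z_{n+1}$ fixed and $\psi$ of degree $l$. Its output is $f_t=A_2^\top\binom{h_t}{z_t}$. Since $z_t$ does not depend on $x_{t-1}$, the tensor $W$ sees only the forward neurons. Its mirror image $W':=\Delta_t^{l-1}\Delta_{t+1}^lf_t/(l!)^2$ sees only the backward ones, and is estimated in the same way.

\begin{theorem}[Recovery of a BRNN]\label{thm:brnn}
If each of $A_1,B_1,A_2,U,V$ has full row rank, the weights of a normal form can be computed from $T,W,W'$ almost surely in polynomial time.
\end{theorem}
The proof is in Appendix~\ref{app:brnn}.

\subsection{Analysis of the Algorithm}

\subsubsection*{Sample Complexity}

\textbf{Assumptions: }
\begin{enumerate}
\item \textbf{Non-degeneracy: }$A_1$ and $A_2$ have full row rank. The numbers $d_x$, $d_y$, $d_h$, $\|A_1\|$, $\|A_2\|$, $\|U\|$, $\sigma_{\min}^{-1}(A_1)$, $\sigma_{\min}^{-1}(A_2)$, $\max_j|c_j|$ and $1/|c_l|$ are at most $\kappa$.
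\item \textbf{Markov input: }The input is a first-order Markov chain, and $1/\kappa\le\eta\le1$.
\item \textbf{Label noise: }The noise $\xi_t=y_t-f_t$ satisfies $\E[\exp\inner{v,\xi_t}\mid x,\xi_1,\dots,\xi_{t-1}]\le\exp(\kappa^2\|v\|^2/2)$ for all $v$. This allows class labels drawn independently given the states.
\item \textbf{Bounded states and overlap: }With probability at least $1-\delta_0$, the following event $\Ec$ holds. All $\|x_t\|$ and $\|h_t\|$ are at most $\kappa$, and for each tensor entry the average of $\omega_t$ over $t$ is at least $1/\kappa$.
\end{enumerate}
The bound on $\mathcal S_2$ assumed in~\cite{SA} gives $\omega_t\ge1/3$ surely for a suitable $\eta$ (Lemma~\ref{lem:overlap}). Passing to a normal form only replaces $\kappa$ by $\kappa^C$, since $1/\kappa\le|\lambda_i|\le\kappa$.

\begin{theorem}[Sample complexity]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. Under Assumptions 1--4, suppose that
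\[
n\ge\kappa^C\epsilon^{-2}\log(2/\delta).
\]
Then with probability at least $1-\delta_0-\delta$, every row of the matrices $\hat A_1,\hat A_2,\hat U$ returned by Algorithm~\ref{algo} is within $\epsilon$ of the corresponding row of one normal form of the network.
\end{theorem}
\begin{proof}
\emph{Concentration.} Fix an entry $\tau$ as in~\eqref{eq:est}, and drop the output index $k$. The shifts $v_J$ have length at most $2l$ and do not change $h_{t-2}$. So on $\Ec$, two steps of~\eqref{eq:model} give $|f_t(x+v_J)|\le K$ for all $t$ and $J$, with a deterministic $K\lesssim1$. Let $\tilde f_t$ be the function $f_t$ clipped to $[-K,K]$, and put
\[
Z_t=\tilde f_tS_t-\omega_t\,\Delta\tilde f_t.
\]
On $\Ec$ the clipping has no effect, so $\Delta\tilde f_t=\tau$ and
\begin{equation}\label{eq:error}
(\hat\tau-\tau)\sum_t\omega_t=\sum_tZ_t+\sum_t\xi_tS_t.
\end{equation}
By Lemma~\ref{lem:score}, $|Z_t|\le2K(2/\eta)^m\lesssim1$ and $\E[Z_t\mid x_1,\dots,x_{t-2}]=0$. By Section~\ref{sec:local}, $Z_t$ is a function of $x_1,\dots,x_{t+1}$. Hence the $Z_t$ with $t$ in a fixed residue class modulo $3$ are bounded martingale differences.

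Apply Azuma--Hoeffding to these three sums and, conditionally on $x$, to $\sum_t\xi_tS_t$. Take a union bound over the $\lesssim1$ entries. Since $\sum_t\omega_t\gtrsim n$ on $\Ec$, \eqref{eq:error} shows that with probability at least $1-\delta_0-\delta/2$,
\[
\|\hat T-T\|+\|\hat W-W\|\lesssim\zeta:=\sqrt{\log(2/\delta)/n}.
\]

\emph{Recovery.} The bound on $n$ makes $\zeta$ small. By Lemma~\ref{lem:decomp}, step 2 has error $\lesssim\zeta$, except with probability $\delta/2$. By the Weyl and Wedin bounds, so do the duals $a_i^*$. Steps 3--5 are multilinear in quantities of norm $\lesssim1$, apart from a division by $\|b_i\|^2\gtrsim1$. Every output row therefore has error $\lesssim\zeta$. This is at most $\epsilon$ when the constant $C$ in the statement is large enough.
\end{proof}

The same bound holds for BRNNs (Appendix~\ref{app:brnn}).

\subsubsection*{Computational Complexity}

For fixed $l$, step 1 takes $O(n\,d_yd_x^{2l-1})$ arithmetic operations and kernel evaluations. The rest consists of contractions of these tensors and $O(\log(2/\delta))$ matrix decompositions, whose results are compared pairwise. The total cost is polynomial, with matrix decompositions counted as the usual real-arithmetic primitives.

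\section{Conclusion}

The spectral guarantee for polynomial RNNs follows from two constant finite differences, a martingale bound and one tensor decomposition. The polynomial activation is what makes the differences constant. The argument does not cover sigmoidal activations or an unknown input law.

\appendix

\section{Proof of Theorem~\ref{thm:brnn}}\label{app:brnn}

Mark the backward weights with primes. By the proof of Lemma~\ref{lem:const}, $W$ is still given by~\eqref{eq:W}, $W'$ is given by the same formula in $a_i',b_i',V$, and
\[
T=\sum_ib_i\otimes a_i^{\otimes l}+\sum_ib_i'\otimes(a_i')^{\otimes l}.
\]
Regroup $W$ as $\sum_ia_i\otimes b_i\otimes q_i$, where $q_i=a_i^{\otimes(l-2)}\otimes\sum_jU_{ij}a_j^{\otimes l}$. The $q_i$ are well conditioned because the $a_j^{\otimes l}$ and the rows of $U$ are. So Lemma~\ref{lem:decomp} gives the $a_i$, and step 4 gives $R_{ij}=U_{ij}b_i$.

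For each $i$, let $\tilde b_i$ be the longest of the vectors $R_{ij}$. It is a nonzero multiple of $b_i$. Obtain $a_i'$ and $\tilde b_i'$ from $W'$ in the same way. Taking duals in the joint family of all $2d_h$ vectors $\tilde b_i,\tilde b_i'$, we have
\[
b_i=T(\tilde b_i^*,a_i,\dots,a_i)\,\tilde b_i,
\]
and likewise for $b_i'$. Step 5 gives $U$ and $V$.\hfill$\Box$

\paragraph{Sample complexity:} Extend Assumptions 1 and 4 to $B_1,V,\psi,z_t$ and the entries of $W'$, and let $\kappa$ also bound $\sigma_{\min}^{-1}(U)$ and $\sigma_{\min}^{-1}(V)$. Then Theorem~\ref{thm:main} holds for the procedure above.

Indeed, for an entry of $T$ or $W$, split $f_t$ into its forward and backward parts. Each has a constant difference, and the forward part is treated as before. For the backward part, the shifts do not change $z_{t+1}$, so clipping again has no effect on $\Ec$. The resulting $Z_t$ is a function of $x_{t-2},\dots,x_n$ with mean zero given $x_{t+1},\dots,x_n$. Thus Azuma--Hoeffding applies in reversed time. Entries of $W'$ are symmetric.

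Errors propagate as before. The longest estimated $R_{ij}$ has $|U_{ij}|\gtrsim1$, because row $i$ of $U$ has norm $\gtrsim1$. So the joint family $\tilde b_i,\tilde b_i'$ is well conditioned.

\section{Scales for General Polynomial Activation Functions}\label{app:scales}

The tensor method of~\cite{SA} finds rows only up to scale. When $\phi$ is not a monomial the scales are identifiable, and we recover them here. Nothing else in the paper depends on this appendix.

\begin{lemma}[Recovering the scales]
Suppose that Assumptions 1--4 hold, that $\phi$ is not a monomial, and that its nonzero coefficients are at least $1/\kappa$ in absolute value. Put $L=\log(2n/\delta)$. If $n\ge\kappa^C\epsilon^{-2}L^3$, then the original weights can be found in polynomial time to accuracy $\epsilon$, with probability at least $1-\delta_0-\delta$. They are determined up to the order of the neurons and, if $\phi$ is even or odd, up to the sign symmetry of each neuron.
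\end{lemma}
\begin{proof}
Work in the normal form found by Theorem~\ref{thm:main}. Fix a neuron $i$, write $\phi_i(s)=s^l+\sum_{j<l}\gamma_js^j$, and let $s_t=\inner{a_i,x_t}+(Uh_{t-1})_i$. By~\eqref{eq:normal}, $\gamma_j=(c_j/c_l)\lambda_i^{j-l}$. Choose $j<l$ with $c_j\ne0$, and with $l-j$ odd if possible. Then $\lambda_i$ is a root of order $l-j$ of $c_j/(c_l\gamma_j)$, and this formula magnifies small errors by a factor $\lesssim1$. If $l-j$ cannot be taken odd, then $\phi$ is even or odd, and the two real roots give equivalent networks. It therefore suffices to estimate the $\gamma_j$ with error $\lesssim L^{3/2}/\sqrt n$.

\emph{Averages.} Let $\alpha$ be the coordinate of $\hat a_i$ of largest absolute value, so $|a_{i\alpha}|\gtrsim1$. A union bound will cover all $i$ and $\alpha$. Let $D$ be the univariate difference quotient with step $\theta=\eta a_{i\alpha}$. For $0\le m\le l$, let $S_t^{(m)}$ be the score for $m$ shifts of $x_{t,\alpha}$, always built from the function $w$ that belongs to $m=l$. The identity in Lemma~\ref{lem:score} still holds, since its proof used only $0\le w(x-v_J)\le p(x)$.

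Write $[q]=\sum_t\omega_tq(s_t)/\sum_t\omega_t$. For $q=\phi_i$ and $q=s\phi_i$, apply the bound on $\sum_tZ_t$ to the function $q(s_t)$, whose difference is $a_{i\alpha}^m(D^mq)(s_t)$. This gives
\[
\Bigl|\,[D^mq]-a_{i\alpha}^{-m}\frac{\sum_tq(s_t)S_t^{(m)}}{\sum_t\omega_t}\Bigr|\lesssim\sqrt{L/n}.
\]
Here $q(s_t)$ is $h_{t,i}$ or $s_th_{t,i}$. Replace each $h_t$ by $\tilde h_t=(A_2^\top)^\dagger y_t=h_t+\nu_t$, and $s_t$ by the resulting $\tilde s_t$. The two values change by $\nu_{t,i}$ and by $h_{t,i}(U\nu_{t-1})_i+\tilde s_t\nu_{t,i}$.

Given $x$, each of these three terms is linear in one noise vector, with a multiplier determined by earlier noise. Outside an event of probability $\delta/10$, all $\|\nu_t\|\lesssim\sqrt L$, and on $\Ec$ the multipliers obey the same bound. Clipping the multipliers at that level and applying Azuma--Hoeffding bounds the added error by $\lesssim L/\sqrt n$. Using estimated weights in place of the true ones adds $\lesssim L\sqrt{L/n}$. So all the $[D^mq]$ are known with error $\lesssim L^{3/2}/\sqrt n$.

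\emph{Coefficients.} Put $\mu_r=[s^r]$. For $r=1,\dots,l$,
\begin{align*}
[D^{l-r}\phi_i]&=\frac{l!}{r!}\,\mu_r+(l-r)!\,\gamma_{l-r}+\cdots,\\
[D^{l-r+1}(s\phi_i)]&=\frac{(l+1)!}{r!}\,\mu_r+(l-r+1)!\,\gamma_{l-r}+\cdots.
\end{align*}
The omitted terms are polynomials in $\theta$ and in the $\mu_{r'},\gamma_{l-r'}$ with $r'<r$. This system in $(\mu_r,\gamma_{l-r})$ has determinant $-r\,l!\,(l-r)!/r!\ne0$. By induction on $r$, each $\gamma_j$ is a fixed polynomial in $\theta$ and the averages. These arguments are all $\lesssim1$, so the error bound follows.
\end{proof}

For a backward neuron of a BRNN, reverse time in the bound on $\sum_tZ_t$, and write the change in the product as $s_t\nu_{t,i}+\tilde z_{t,i}(V\nu_{t+1})_i$, with $\nu_t=\tilde z_t-z_t$. The rest is unchanged.

\section{Remark on the Assumptions}\label{app:assumptions}

We check that the setting of Theorem 6 of~\cite{SA} satisfies Assumptions 1--4. That setting includes a first-order Markov input, full rank and bounded weights. Its concentration argument takes $\xi_t=0$.

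Its first assumption is that the hidden state is bounded, which it secures through $\|A_1\|+\|U\|\le1$ and $\max_t\|x_t\|\le1$ with high probability. We call the latter probability $1-\delta_0$. These conditions give $\|h_t\|\le1$ by induction if $\|h_0\|\le1$ and $|\phi(s)|\le|s|$ on $[-1,1]$, as holds for $s^l$. For other polynomials, boundedness of the state must itself be the hypothesis, there as here.

It remains to bound the overlap, using Assumption 2(c) of~\cite{SA} that $\mathcal S_2$ is bounded.

\begin{lemma}[A bounded score gives overlap]\label{lem:overlap}
Let $p$ be twice continuously differentiable, with $\|\mathcal S_2\|\le\beta^2$ at all times $t$ wherever $p>0$, and let $\beta\ge1$. If $\eta=1/(2l\beta)$, then $\omega\ge1/3$ for every difference of order at most $2l$.
\end{lemma}
\begin{proof}
Let $q$ be the restriction of $p$ to a coordinate line through a point where $p>0$. Then $|q''|\le\beta^2q$ on a maximal interval where $q>0$. At a finite endpoint we would have $q=q'=0$, and Gr\"onwall's inequality would force $q=0$ on the interval. So $q>0$ on the whole line.

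The function $r=q'/q$ satisfies $r'\le\beta^2-r^2$. If $r<-\beta$ anywhere, it reaches $-\infty$ in finite time, which is impossible. By reflection, $|r|\le\beta$. Each shift thus changes $\log p$ by at most $\eta\beta$, and $\omega\ge\exp(-1)$.
\end{proof}

Theorem~\ref{thm:main} therefore applies with $\kappa$ the largest of $2l\beta$ and the numbers in Assumption 1. Its bound is polynomial in the parameters of~\cite{SA}. It does not involve the mixing constants of the chain or $\sigma_{\min}(U)$.

\section{Discussion}\label{app:discussion}

\subsection{The three repairs}

\textbf{Rank: }Theorems 4--6 of~\cite{SA} say full column rank, while the proofs use independent rows. The column version is false. Take $d_x=d_y=1$, $A_1=(1/4,a)^\top$, $A_2=(1,0)^\top$ and $U=I/4$. The labels do not depend on $a$.

\textbf{Symmetries: }Reordering the neurons leaves the law of the data unchanged. For $\phi(s)=s^l$, so does~\eqref{eq:normal} with any nonzero $\lambda_i$.

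\textbf{The tensors of GLOREE: }Take scalars $y_t=h_t=(ax_t+uh_{t-1})^2$. The two tensors are $\partial_{x_t}^2y_t=2a^2$ and $\partial_{x_{t-1}}^4y_t=24u^2a^4$, which do not distinguish $u$ from $-u$. The two networks are nevertheless different, since the coefficient of $x_tx_{t-1}^2$ in $y_t$ is $2a^3u$. This is the coefficient that $W$ measures.

\subsection{Scalar output and higher-order chains}

For IO-RNNs with $l\ge3$, the family $a_i^{\otimes(l-2)}\otimes b_i$ is well conditioned as soon as every $\|b_i\|\gtrsim1$. Independence of the $b_i$ is used nowhere else in Theorems~\ref{thm:exact} and~\ref{thm:main}, so under this condition they also hold for scalar labels. For a Markov chain of fixed order $r$, use residue classes modulo $r+2$ in the proof of Theorem~\ref{thm:main}.

\section{Spectral Decomposition Algorithm}\label{app:decomp}

We prove Lemma~\ref{lem:decomp} along the standard lines of~\cite{BCMV,GVX,Vij}. Draw independent standard Gaussian vectors $g,g'$, and let $\hat X_g,\hat X_{g'}$ be the contractions of the third mode of $\hat X$ with them. Let $Y$ be a best rank-$d_h$ approximation of $\hat X_{g'}$. Return unit eigenvectors of $\hat M=\hat X_gY^\dagger$ for its $d_h$ eigenvalues of largest modulus. If these are not real and simple, return arbitrary unit vectors.

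\paragraph{Exact input:} Let $A$ and $R$ have rows $a_i$ and $r_i$. Then $X_g=A^\top\operatorname{diag}(\inner{q_i,g})R$, and so
\[
M:=X_gX_{g'}^\dagger=A^\top\operatorname{diag}(\rho_i)(A^\top)^\dagger,\qquad\rho_i=\inner{q_i,g}/\inner{q_i,g'}.
\]
Let the columns of $Q$ be the $a_i$, followed by an orthonormal basis of their orthogonal complement. Then $Q^{-1}MQ=\operatorname{diag}(\rho_1,\dots,\rho_{d_h},0,\dots,0)$ and $\|Q\|,\|Q^{-1}\|\lesssim1$. Given $g'$, each $\rho_i$ and each $\rho_i-\rho_j$ with $i\ne j$ is a centered Gaussian with standard deviation $\gtrsim1/\|g'\|$, since the $q_i$ are well conditioned. So the $\rho_i$ are almost surely distinct and nonzero, which settles the case $\zeta=0$.

\paragraph{Perturbed input:} A Gaussian with standard deviation $s$ lies in $[-u,u]$ with probability at most $u/s$. By a union bound, with probability at least $0.9$,
\[
\|g\|,\|g'\|\lesssim1\qquad\text{and}\qquad|\inner{q_i,g'}|,\ |\rho_i|,\ |\rho_i-\rho_j|\gtrsim1\quad(i\ne j).
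\]
In that case $\|X_{g'}^\dagger\|\lesssim1$ and $\|Y-X_{g'}\|\le2\|\hat X_{g'}-X_{g'}\|\lesssim\zeta$. The Weyl and Wedin bounds give $\|\hat M-M\|\lesssim\zeta$.

Apply Gershgorin's theorem to $Q^{-1}\hat MQ$. Exactly one eigenvalue $\hat\rho_i$ lies within $\lesssim\zeta$ of each $\rho_i$, and the others have modulus $\lesssim\zeta$. Each $\hat\rho_i$ is real, since its conjugate lies in the same disc. Its unit eigenvector $\hat a_i$ satisfies $\|(M-\hat\rho_iI)\hat a_i\|\lesssim\zeta$. Hence all coordinates of $Q^{-1}\hat a_i$ except the $i$th are $\lesssim\zeta$ in absolute value, and $\hat a_i$ is within $\lesssim\zeta$ of $\pm a_i$.

\paragraph{Confidence:} We use the metric median of Nemirovski and Yudin~\cite{NY}. Make $O(\log(2/\delta))$ independent runs, and compare their output sets $\{\pm\hat a_i\}$ in Hausdorff distance. With probability at least $1-\delta$, more than half lie within some $u\lesssim\zeta$ of $\{\pm a_i\}$. Return the run that is the center of the smallest ball containing more than half of the runs. That ball has radius at most $2u$ and contains a successful run, so its center is within $3u$ of $\{\pm a_i\}$. The points $\pm a_i$ are $\gtrsim1$ apart, so the estimates match them one to one.\hfill$\Box$

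\end{document}
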